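# On the Lifetime of the Secret Key in the General Bounded Storage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's protocol for the bounded storage model derives an $m$-bit pad from a short secret key and $k$ public random rows of length $n$. The key may be reused with fresh rows, and we ask for how long. We answer this question up to factors $2^{o(k)}$, assuming $\log n=o(k)$ and $2k\log n\le m=o(n)$. The adversary is classical, stores an arbitrary $\gamma kn$-bit function of the rows for a fixed $\gamma\in(0,1)$, and learns all past pads. We prove that the key lasts for $\gamma^{-k}$ messages. Thus, storing original bits of the rows is optimal in the long run, although it is exponentially suboptimal against a single message whose key is later disclosed. The lifetime exceeds the square of what the usual hybrid argument can certify. We also determine the lifetime when the adversary has an additional long-term archive of any given exponential size.

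*Index Terms:* Bounded storage model, key reuse, information-theoretic secrecy, memory–sample tradeoffs.

## I. Introduction

The one-time pad [1] consumes a bit of key for every bit of plaintext, and Shannon showed that perfect secrecy against an unrestricted adversary cannot cost less [2]. Any information-theoretically secure cipher that reuses its key must therefore restrict the adversary.

In the bounded storage model of Maurer [3], the restriction is on memory. A long random string is broadcast, and the adversary can retain only a fraction $\gamma$ of its length. In Maurer's protocol the string has $k$ rows, the secret key selects a window in each row, and the pad is the XOR of these windows. Security should persist even if the key is disclosed after the broadcast.

The analysis in [3] covers adversaries who store original bits of the string. Other protocols were proved secure against arbitrary recording functions in [4], [5]. The authors of [6] showed that the key of the protocol in [5] can be reused for exponentially many messages. In [7], a version of Maurer's protocol without wrap-around was proved secure against arbitrary recording functions, with $\gamma$ arbitrarily close to one. The works [8], [9] constructed protocols from strong extractors and treated key reuse by a hybrid argument: error $\varepsilon$ for one message gives error at most $T\varepsilon$ for $T$ messages. More recently, Moltafet, Sadjadpour, and Rezki [10] returned to Maurer's original protocol. They stated an advantage bound of about $m2^{-k/6+1}$ for $\gamma=0.45$, and remarked that a key that stays secret can be kept for all later messages.

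In this paper, we determine how long such a key lasts, for the parameter range stated in the abstract. An adversary who stores original bits learns the whole pad with probability about $\gamma^k$. An adversary who stores a lossy compression of the string learns every pad bit with bias about $\delta^k$, where $\delta>\sqrt\gamma$ is defined in (1). The second strategy collects exponentially more information per message. Nevertheless, we show that the first is optimal in the long run, because weak evidence cannot be accumulated in bounded memory. For $\gamma=0.45$, the exponents are as follows.

| Setting | Number of messages, up to $2^{o(k)}$ |
|---|---|
| Hybrid argument with the bound stated in [10] | $2^{k/6}\approx2^{0.167k}$ |
| Hybrid argument with the best possible single-message bound | $\delta^{-k}\approx2^{0.424k}$ |
| Exact lifetime if all past records are kept (Theorem 2) | $\delta^{-2k}\approx2^{0.848k}$ |
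| Exact lifetime in the bounded storage model (Theorem 1) | $\gamma^{-k}\approx2^{1.152k}$ |

The proof has three steps. First, we bound the moments of the bias of a pad bit. This splits each round into a rare part, in which the adversary may learn much, and a faint part. Next, we use $o(k)$ of the rows to show that the faint parts of different rounds are almost orthogonal as functions of the key. Finally, we show that $S$ bits of memory amplify such evidence by a factor of only $O(\sqrt S)$.

The last step is related to memory–sample lower bounds for learning, and we borrow from Raz [11] the idea of truncating large likelihood ratios. The bounds for sparse parities in [12] have one label per sample and unspecified constants. They do not cover our pads, which are longer than the key. For $d$-bit parities whose labels have bias $\varepsilon$, a memory bound $\Omega(d^2/\varepsilon)$ was proved in [13] and recently improved to $\Omega(d^2/\varepsilon^2)$ [14], [15]. The inverse-square dependence on the bias is therefore not new. We give a separate argument because our adversary chooses the observation channel adaptively, keeps all pads for free, and only has to distinguish them from random.

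### A. Organization

Section II describes the protocol, the attack model, and the results. Section III proves the security bounds and gives matching attacks. Section IV concludes, and the lemmas are proved in the Appendix.

### B. Notation

We write $\log$ for the base-2 logarithm, $h_2$ for binary entropy, and $\bar w=(-1)^w$ for a bit $w$. Let
$$\phi(\theta)=1-h_2\Big(\frac{1-\theta}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad \delta=\phi^{-1}(\gamma)\in(0,1).\tag{1}$$
Since $\phi(\theta)<\theta^2$ on $(0,1)$, we have $\gamma<\delta^2$.

Inner products and norms of functions on a finite set refer to the uniform probability measure. Statistical distance is denoted by $\Delta$, and Hellinger distance by $d_{\rm H}$, where $d_{\rm H}^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Both are metrics that satisfy data processing. Moreover, $\Delta\le\sqrt2\,d_{\rm H}$, and $d_{\rm H}^2$ is at most the relative entropy.

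A quantity is *tiny* if it is at most $2^{-\omega(k)}$. A tiny quantity remains tiny after multiplication by $2^{O(k)}$. All asymptotic bounds are uniform over adversaries, rounds, and states.

## II. The Protocol and Main Results

Fix $\gamma\in(0,1)$ and let $\beta=\lfloor\gamma kn\rfloor$. We let $k\to\infty$, with positive integers $n=n(k)$ and $m=m(k)$ satisfying
$$\log n=o(k),\qquad 2k\log n\le m=o(n).\tag{2}$$
In particular, $m$, $n$, and $\beta$ are $2^{o(k)}$, while $2^{-n}$ and $n^{-k}$ are tiny.

### A. The Protocol

A string $\alpha=(\alpha^{(1)},\dots,\alpha^{(k)})$ consists of $k$ rows, each indexed by $\mathbb Z_n$. For $z\in\mathbb Z_n^k$, the pad $X(\alpha,z)\in\{0,1\}^m$ has bits
$$X_i(\alpha,z)=\bigoplus_{j=1}^k\alpha^{(j)}[z_j+i-1],\qquad 1\le i\le m.$$
Alice and Bob choose a uniform key $Z\in\mathbb Z_n^k$ once. In round $t=1,\dots,T$, an independent uniform string $\alpha_t$ is broadcast, and Alice encrypts the message $M_t$ as $M_t\oplus X(\alpha_t,Z)$.

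### B. Attack Model

After round $t$, the state of the adversary is $\Sigma_t=(W_t,Y_1,\dots,Y_t)$. Here $W_t\in\{0,1\}^S$ is an *archive*, and $Y_1,\dots,Y_t$ are the pads seen so far, which cost no storage. The initial state is fixed. Each round has two phases.

- **Phase I:** The string $\alpha_t$ is broadcast. The adversary computes a record $\zeta_t\in\{0,1\}^\beta$ as an arbitrary function of $(\Sigma_{t-1},\alpha_t)$.
- **Phase II:** The string is no longer available. The adversary receives $Y_t\in\{0,1\}^m$ and computes $W_t$ as an arbitrary function of $(\Sigma_{t-1},\zeta_t,Y_t)$.

In the *real* experiment, $Y_t=X(\alpha_t,Z)$. In the *ideal* experiment, the $Y_t$ are independent and uniform. The usual bounded storage adversary [8], [9] has $S=\beta$ and $W_t=\zeta_t$. A larger $S$ describes an adversary who captures $\beta$ bits per broadcast but can keep many records.

Let $\mathrm{Adv}_{\rm hid}(T,S)$ be the largest statistical distance, over all adversaries, between the real and ideal laws of $\Sigma_T$. This is the advantage when the key stays hidden. Define $\mathrm{Adv}_{\rm dis}(T,S)$ in the same way for $(Z,\Sigma_T)$, so that the key is disclosed at the end. Free random coins do not help the adversary, since they can be fixed by averaging.

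**Theorem 1.** *Assume (2), and let $\beta\le S=2^{o(k)}$. For every $T=T(k)\ge1$,*
$$\mathrm{Adv}_{\rm hid}(T,S)=2^{o(k)}\min\{1,\;T\gamma^k\},$$
$$\mathrm{Adv}_{\rm dis}(T,S)=2^{o(k)}\min\{1,\;\delta^k+T\gamma^k\}.$$
*The lower bounds are attained with $W_t=\zeta_t$. The first is attained by storing original bits and one flag bit.*

**Theorem 2.** *Assume (2). Fix $\theta\in[\delta,1]$ and $\epsilon>0$, let $\beta\le S=\theta^{-2k}2^{o(k)}$, and put*
$$T^*=\Big(\frac{\phi(\theta)}{\gamma\,\theta^2}\Big)^k.$$

1. *If $T\le2^{-\epsilon k}T^*$, then $\mathrm{Adv}_{\rm dis}(T,S)\le2^{-\Omega(k)}$.*
2. *If $T\ge2^{\epsilon k}T^*$, then $\mathrm{Adv}_{\rm hid}(T,S)\to1$.*

*For every $S\ge\delta^{-2k}$, including an unlimited archive, both statements hold with $T^*=\delta^{-2k}$.*

**Remark 1.** These advantages determine semantic security within a factor of two. The encryptions of two fixed message sequences are distinguishable with advantage at most $2\,\mathrm{Adv}$, by comparing each with the ideal experiment. Conversely, zero messages and uniform messages produce the real and ideal experiments. By averaging, some fixed pair of sequences gives advantage at least $\mathrm{Adv}$.

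**Remark 2.** By Theorem 1, if the key is eventually disclosed, sending $(\delta/\gamma)^k$ messages has the same security exponent as sending one. For $\gamma=0.45$, this is about $2^{0.728k}$ messages. The factors $2^{o(k)}$ hide powers of $n$, so these are asymptotic statements.

**Remark 3.** An upper limit on $m$ stronger than $m<n$ is necessary. If $n$ is even and $m=n-1$, then $X_1\oplus X_3\oplus\dots\oplus X_{n-1}$ is determined by $Z$ and the parities of the even and odd positions of each row. The bound stated in [10] therefore cannot hold for all $m<n$. Our proofs do not use it.

## III. Proof of Security

We start with a moment form of bit security. For real $p\ge2$, let
$$c_p=\sup_{0<\theta\le1}\frac{\theta^p}{\phi(\theta)}.$$

**Proposition 1 (Bit security).** *Let $k\ge1$ and $1\le i\le m\le n$. Let $\alpha$ be uniform on a set $\mathcal A\subseteq\{0,1\}^{kn}$ with $|\mathcal A|\ge2^{kn-d}$, and let $Z$ be an independent uniform key. Put $B_i=\mathbb E[\bar X_i\mid Z,X_1,\dots,X_{i-1}]$ and $d_0=d/k+m+\log(4kn^3)$. Then, for $p\ge2$,*
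$$\mathbb E|B_i|^p\le\Big(\frac{2^{p/n}\,c_p\,d_0}{n-m+1}\Big)^k.$$

### A. Proof of Proposition 1

We prove a norm inequality for one row and apply it to the rows in turn. Norm inequalities were used for XORs of stored bits in [16]. Here we must also condition on the preceding bits.

For a row $a\in\{0,1\}^n$ and $z\in\mathbb Z_n$, let
$$\pi_z(a)=(a[z],\dots,a[z+i-2]),\qquad \chi_z(a)=(-1)^{a[z+i-1]}.$$
For functions $f,g$ on $\{0,1\}^n$ with $|g|\le f$, define, with $a$ uniform,
$$f^*(z,y)=\mathbb E[f(a)\mid\pi_z(a)=y],\qquad g^*(z,y)=\mathbb E[g(a)\chi_z(a)\mid\pi_z(a)=y].$$
Let $\Psi(f,g)=|g|^p/f^{p-1}$, with $\Psi(0,0)=0$.

**Lemma 1.** *Let $q>1$ and $q'=q/(q-1)$. If $|g|\ge2^{-kn}f$ wherever $g\ne0$, then*
$$\|\Psi(f^*,g^*)\|_{q'}\le A\,\|\Psi(f,g)\|_{q'},\qquad A=\frac{2^{p/n}c_p\,q\,(4kn^32^m)^{1/q}}{(e\ln2)(n-m+1)}.$$

*Proof.* See Appendix A.

Start with $f_0=g_0=\mathbf 1_{\mathcal A}$. Obtain $(f_j,g_j)$ from $(f_{j-1},g_{j-1})$ by applying the above operation to row $j$, with all other variables fixed. Wherever $f_j>0$, the ratio $g_j/f_j$ is an average of at most $2^{kn}$ signs. Hence Lemma 1 applies at every step.

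Raise its conclusion to the power $q'$ and average over the other variables. With $\mu=|\mathcal A|2^{-kn}$, this gives
$$\|\Psi(f_k,g_k)\|_1\le\|\Psi(f_k,g_k)\|_{q'}\le A^k\mu^{1/q'}.$$
The left side equals $\mu\,\mathbb E|B|^p$, where $B$ is the conditional mean of $\bar X_i$ given $Z$ and all the strings $\pi_{Z_j}(\alpha^{(j)})$. These strings determine $X_1,\dots,X_{i-1}$. By Jensen's inequality, $\mathbb E|B_i|^p\le A^k2^{d/q}$. Taking $q=d_0\ln2>1$, so that $2^{d_0/q}=e$, proves the proposition. ∎

**Lemma 2.** *For every $\theta\in(0,1)$ there is $p(\theta)\ge2$ with $c_{p(\theta)}=\theta^{p(\theta)}/\phi(\theta)$. Moreover, $c_p\to1$ as $p\to\infty$.*

*Proof.* See Appendix B.

### B. The Faint Part of a Round

Set
$$k''=\Big\lceil k/\sqrt{\log(n/m)}\Big\rceil,\qquad k'=k-k'',\qquad b=2(2m/n)^{k''/2}.$$
By (2), $k''=o(k)$ and $b$ is tiny. Split $\alpha=(\alpha',\alpha'')$ and $z=(z',z'')$ into the first $k'$ and the last $k''$ rows. Then $X(\alpha,z)=X(\alpha',z')\oplus X(\alpha'',z'')$. The last rows act as a small-bias mask, as in entropically secure encryption [17], even when they are known completely.

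**Lemma 3.** *Let $2\le m\le n/2$, and let $\alpha''$ be uniform. Let $F:\{0,1\}^m\to[-1,1]$ be a random function, possibly dependent on $\alpha''$, with $\sum_xF(x)=0$. Let $Y$ be uniform and independent of $(\alpha'',F)$. For every fixed $\psi:\mathbb Z_n^{k''}\to[-1,1]$,*
$$\mathbb E\,\Big|\mathbb E_{z''}\,\psi(z'')\,F\big(Y\oplus X(\alpha'',z'')\big)\Big|\le b.$$

*Proof.* See Appendix C.

Fix a round and the state at its beginning, and put $R=(\alpha'',\zeta)$. The next state is a function of $(R,Y)$. Let $Q$ be the ideal law of $(R,Y)$, under which $R$ and $Y$ are independent. Let $P_z$ be the real law of $(R,Y)$ for the key $z$. From now on, inner products and norms are taken over $z\in\mathbb Z_n^k$.

**Lemma 4.** *There is $\kappa=\delta^k2^{o(k)}$ with the following property. For every $0<\eta\le1/(8m)$ there are laws $\hat P_z=(1+r(z,\cdot,\cdot))Q$ such that:*

1. *$|r|\le\rho:=4m\eta$, and $\mathbb E_R\,r(z,R,y)=0$ for all $z,y$.*
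2. *$\mathbb E_Q|\langle\psi,r(\cdot,R,Y)\rangle|\le2b$ for every fixed $\psi$ with $|\psi|\le1$.*
3. *Under $Q$, $\|r(\cdot,R,Y)\|_2\le\kappa$ except with tiny probability.*
4. *For every fixed $p\ge2$,*
$$\mathbb E_z\,\Delta(P_z,\hat P_z)\le\eta^{-p}(c_p\gamma)^k2^{o(k)},\qquad \mathbb E_z\,d_{\rm H}^2(P_z,\hat P_z)\le\eta^{2-p}(c_p\gamma)^k2^{o(k)}.$$

*In addition,*
$$\mathbb E_z\,d_{\rm H}^2(P_z,Q)\le\delta^{2k}2^{o(k)}.\tag{3}$$

*Proof.* See Appendix D.

### C. Faint Rounds Do Not Accumulate

Let $T,S\le2^{O(k)}$, fix $\epsilon_0>0$, and choose
$$\eta=2^{-\epsilon_0k}/\sqrt S.\tag{4}$$
Then $\rho\sqrt S\le2^{-\Omega(k)}$ and $1/\rho\le2^{O(k)}$. In the *faint* experiment, $Z$ is uniform and $(R_t,Y_t)$ is drawn from the law $\hat P_Z$ associated with round $t$ and state $\Sigma_{t-1}$. The adversary updates the state as before.

**Proposition 2.** *Under these assumptions:*

1. *For $t\le T$, the faint expectation of any $[0,1]$-valued function of $(Z,\Sigma_t)$ is at most twice its ideal expectation, plus a tiny term.*
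2. *The faint and ideal laws of $\Sigma_T$ are at tiny statistical distance.*
3. *The faint and ideal laws of $(Z,\Sigma_T)$ are at statistical distance $O(\sqrt S\min\{\rho,\kappa\})$, plus a tiny term.*

To prove this, we work in the ideal experiment. Write $r_t=r(\cdot,R_t,Y_t)$ for the function associated with round $t$ and state $\Sigma_{t-1}$. Let $\Lambda_t(z)$ be the likelihood ratio of $\Sigma_t$ in the faint experiment with key $z$, relative to the ideal experiment. It satisfies
$$\Lambda_0=1,\qquad\Lambda_t=\mathbb E[\Lambda_{t-1}(1+r_t)\mid\Sigma_t].$$
Define a truncated version by $L_0=1$ and
$$D_t=L_{t-1}r_t,\qquad L_t^+=\mathbb E[L_{t-1}+D_t\mid\Sigma_t],\qquad L_t=\min\{L_t^+,2\}.$$
Then $0\le L_t\le\Lambda_t$ and $|D_t|\le2\rho\le1$. Put
$$N_t=\mathbb E[D_1+\dots+D_t\mid\Sigma_t].$$
Given $\Sigma_{t-1}$, the pair $(R_t,Y_t)$ is independent of the earlier history. Hence $N_t=\mathbb E[N_{t-1}+D_t\mid\Sigma_t]$, and induction gives
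$$L_t\le L_t^+\le1+N_t.\tag{5}$$

To bound $N_t$, we use a second copy of each record. Given the whole ideal experiment, draw $R'_1,\dots,R'_T$ independently, with $R'_t$ following the law of $R$ associated with round $t$ and state $\Sigma_{t-1}$. Let $D'_t=L_{t-1}r(\cdot,R'_t,Y_t)$. Both copies use the same pad $Y_t$, which is what allows us to give the pads away for free.

**Lemma 5.** *Fix an even integer $\nu\ge2$ and let $K=2^{\nu+1}\rho$. If $\nu=2$, one may instead take $K=3\kappa$. Except with tiny probability,*
$$\sum_{t\le T}\langle s,D_t\rangle^2\le K^2\quad\text{and}\quad\sum_{t\le T}\langle s,D'_t\rangle^2\le K^2$$
*hold simultaneously for all $s$ with $\|s\|_{\nu/(\nu-1)}\le1$.*

*Proof.* See Appendix E.

**Lemma 6.** *For $\nu$ and $K$ as in Lemma 5 and every $t\le T$, the moment $\mathbb E\|N_t\|_\nu^\nu$ is at most $(C_\nu K\sqrt S)^\nu$ plus a tiny term. The constant $C_\nu$ depends only on $\nu$.*

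*Proof.* See Appendix F.

The mass lost by truncation up to time $t$ is
$$\Xi_t=\mathbb E\langle\Lambda_t-L_t,1\rangle=\sum_{\tau\le t}\mathbb E\langle(L_\tau^+-2)_+,1\rangle\le\sum_{\tau\le t}\mathbb E\|N_\tau\|_\nu^\nu.$$
The second equality uses $\mathbb ED_\tau=0$. The inequality uses (5) and $(x-1)_+\le|x|^\nu$.

By Lemma 6, $\Xi_t$ is at most $T(C_\nu2^{\nu+1}\rho\sqrt S)^\nu$ plus a tiny term. This holds for every fixed even $\nu$, while $T\le2^{O(k)}$ and $\rho\sqrt S\le2^{-\Omega(k)}$. Therefore $\Xi_t$ is tiny.

Part 1 follows because $L_t\le2$. For part 2, (5) and Lemma 4(2) bound the distance by
$$\mathbb E(\langle\Lambda_T,1\rangle-1)_+\le\Xi_T+\sum_{t\le T}\mathbb E|\langle L_{t-1},r_t\rangle|\le\Xi_T+4Tb.$$
For part 3, the distance is
$$\mathbb E\langle(\Lambda_T-1)_+,1\rangle\le\Xi_T+\mathbb E\|N_T\|_2,$$
and Lemma 6 with $\nu=2$ applies. This proves Proposition 2. ∎

### D. Proof of Theorem 1

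We need a comparison lemma for sequential experiments. Sharper chain rules for Hellinger distance are known [18], but the following elementary form is enough.

**Lemma 7.** *Consider two $T$-round experiments with the same initial law. Let $\Delta_t$ and $d_{{\rm H},t}$ be the distances between their conditional laws in round $t$, given the history. Their statistical distance is at most*
$$\min\Big\{\mathbb E\sum_t\Delta_t,\;\;4\Big(\mathbb E\sum_td_{{\rm H},t}^2\Big)^{1/3}\Big\},$$
*where the expectations refer to the second experiment.*

*Proof.* See Appendix G.

*Upper bounds.* We may assume $T\le\gamma^{-k}$. Apply Lemma 7 to the real and faint experiments, with $Z$ included in the history. By Proposition 2(1), we can replace faint expectations by ideal ones, at the cost of a factor two and a tiny term. In the ideal experiment, $Z$ is uniform and independent of $\Sigma_{t-1}$, so Lemma 4(4) applies.

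Since $S=2^{o(k)}$, the real and faint experiments are at distance at most
$$T\eta^{-p}(c_p\gamma)^k2^{o(k)}=T\big(2^{p\epsilon_0}c_p\gamma\big)^k2^{o(k)}.$$
By Lemma 2, we can make $2^{p\epsilon_0}c_p$ arbitrarily close to one by taking $p$ large and then $\epsilon_0$ small. By Proposition 2, passing from the faint to the ideal experiment costs a tiny term if the key is hidden, and $\delta^k2^{o(k)}$ if it is disclosed. Both upper bounds follow.

*Attack with a hidden key.* Let $l=\lfloor(\beta-1)/k\rfloor$. In each round, the adversary chooses an independent uniform arc of length $l$ in every row and stores its bits. All $k$ windows lie inside the arcs with probability
$$p_0=\Big(\frac{l-m+1}n\Big)^k=\gamma^k2^{o(k)},$$
independently across rounds.

On receiving $Y_t$, the adversary raises a flag if some key whose windows lie inside the arcs produces $Y_t$. The flag is carried in later records. The test is run for $T_0=\min\{T,\lceil k/p_0\rceil\}$ rounds. In the ideal experiment, the flag is raised with probability at most $T_0n^k2^{-m}\le T_0n^{-k}$, which is tiny. Thus
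$$\mathrm{Adv}_{\rm hid}(T,S)\ge1-(1-p_0)^{T_0}-T_0n^{-k}.\tag{6}$$
Since $1-(1-p_0)^{T_0}\ge\frac12\min\{1,Tp_0\}$, this proves the first lower bound.

*Attack with a disclosed key.* We use a standard form of channel simulation; see [19].

**Lemma 8.** *Fix $\theta_1\in(0,1)$ and $\lambda\in(0,1]$ with $\lambda\phi(\theta_1)<\gamma$. Using free coins, the adversary can record in $\beta$ bits a noisy copy of any prescribed $k\lfloor\lambda n\rfloor$ bits of $\alpha$. Up to tiny statistical distance, the errors are independent of $\alpha$ and of each other, and each has probability $(1-\theta_1)/2$.*

*Proof.* See Appendix H.

Apply Lemma 8 in the last round, with $\lambda=1$ and any $\theta_1<\delta$. Given $Z$, the noisy copy predicts the first bit of $Y_T$ with probability $(1+\theta_1^k)/2$ in the real experiment, up to a tiny term. In the ideal experiment, this probability is $1/2$. Letting $\theta_1$ approach $\delta$ gives $\mathrm{Adv}_{\rm dis}\ge\delta^k2^{-o(k)}$. Together with $\mathrm{Adv}_{\rm dis}\ge\mathrm{Adv}_{\rm hid}$, this completes the proof. ∎

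### E. Proof of Theorem 2

For $\theta=1$, the result follows from Theorem 1 and (6). Suppose $\theta<1$.

*Security.* Take $p=p(\theta)$ from Lemma 2. By (4), $\eta=\theta^k2^{-\epsilon_0k+o(k)}$. Compare the real and faint experiments as above, now using Hellinger distance. The expected sum of squared distances is at most
$$T\eta^{2-p}\Big(\frac{\gamma\theta^p}{\phi(\theta)}\Big)^k2^{o(k)}=\frac T{T^*}\,2^{(p-2)\epsilon_0k+o(k)}.$$
This is $2^{-\Omega(k)}$ for $\epsilon_0=\epsilon/p$. Lemma 7 and Proposition 2(3) give part 1.

For an unlimited archive, compare the real and ideal experiments directly. Lemma 7 and (3) bound their distance by $4(T\delta^{2k}2^{o(k)})^{1/3}$, as required.

*Attack.* Choose $\theta_1\in(\theta,1)$ and $0<\lambda<\gamma/\phi(\theta_1)$. Since $\theta_1>\delta$, we have $\lambda<1$. Put $l=\lfloor\lambda n\rfloor$ and $J=\lceil n\theta_1^{-2k}\rceil$.

A *trial* consists of $J$ rounds. At its start, the adversary chooses an independent uniform arc of length $l$ in every row. In each round of the trial, the adversary archives a noisy copy of these arcs, using Lemma 8. Including a flag, this takes $J\beta+1\le S$ bits for large $k$.

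For every key $z$ whose coordinates lie in the arcs, the copies give a prediction $\hat x_t(z)$ of the first bit $Y_{t,1}$ of each pad. At the end of the trial, the flag is raised if some such $z$ satisfies
$$\sum_t(-1)^{\hat x_t(z)\oplus Y_{t,1}}\ge J\theta_1^k/2.$$
The records are then erased.

By Hoeffding's inequality, an ideal trial raises the flag with probability at most $n^ke^{-n/8}$, which is tiny. If the arcs contain the true key, a real trial raises it except with tiny probability. Among $\lceil k(n/l)^k\rceil$ trials, one contains the true key with probability at least $1-e^{-k}$. Hence the advantage tends to one.

The attack uses $(\lambda\theta_1^2)^{-k}2^{o(k)}$ rounds. This is at most $2^{\epsilon k}T^*$ when $\theta_1$ is close to $\theta$ and $\lambda$ is close to $\gamma/\phi(\theta_1)$. The attack for $\theta=\delta$ is also available with every larger archive. ∎

## IV. Conclusions

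For $\log n=o(k)$ and $2k\log n\le m=o(n)$, the key of Maurer's protocol lasts for $\gamma^{-k}2^{o(k)}$ messages against a classical bounded storage adversary. In this range, arbitrary recording functions give the same lifetime exponent as storing original bits. An archive must have exponential size to lower this exponent, and no archive reduces the lifetime below $\delta^{-2k}2^{-o(k)}$.

We have not determined the lifetime for $k=\Theta(\log n)$, where powers of $n$ affect the exponent, or for pads shorter than the key, where one round cannot confirm a guess. The lifetime against quantum storage is also left open.

## V. Appendix

### A. Proof of Lemma 1

First suppose $g=f\not\equiv0$. We use the entropy argument for random access codes [20]. Let $P$ be the distribution with density $\hat f=f/\mathbb Ef$, and let $\theta_z=|\mathbb E_P[\chi_z\mid\pi_z]|$. Then
$$\|\Psi(f^*,g^*)\|_1=\mathbb Ef\cdot\mathbb E_z\mathbb E_P\theta_z^p\le c_p\,\mathbb Ef\cdot\mathbb E_z\mathbb E_P\phi(\theta_z).$$
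Here $\mathbb E_P\phi(\theta_z)=1-H_P(a[z+i-1]\mid\pi_z)$.

List the bits of $a$ cyclically, starting from any position $z_0$. By the chain rule, the sum of these quantities over $z=z_0,\dots,z_0+n-i$ is at most $n-H(P)$. Averaging over $z_0$ gives
$$\mathbb E_z\mathbb E_P\phi(\theta_z)\le\frac{n-H(P)}{n-m+1}.$$
By Jensen's inequality and $\ln x\le x/e$,
$$n-H(P)=\mathbb E_P\log\hat f\le q\log\|\hat f\|_{q'}\le\frac q{e\ln2}\|\hat f\|_{q'}.$$
Thus, when $g=f$,
$$\|\Psi(f^*,g^*)\|_1\le A_0\|f\|_{q'},\qquad A_0=\frac{c_p\,q}{(e\ln2)(n-m+1)}.\tag{7}$$

For general $g$, consider the levels $\pm2^{-j/n}$ with $0\le j\le kn^2$. There are at most $4kn^2$ of them. Assign each point with $g\ne0$ to the level $u$ that has the sign of $g$ and the smallest modulus satisfying $|u|\ge|g|/f$. Let $f_u=g/u$ at the points assigned to $u$, and $f_u=0$ elsewhere. The $f_u$ are nonnegative and have disjoint supports. For some $f_\circ\ge0$, we have
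$$(f,g)=(f_\circ,0)+\sum_u(f_u,uf_u),\qquad\sum_u|u|^pf_u\le2^{p/n}\Psi(f,g).$$

The map $(f,g)\mapsto(f^*,g^*)$ is linear. The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. By (7) and Hölder's inequality,
$$\|\Psi(f^*,g^*)\|_1\le A_0\sum_u\big\||u|^pf_u\big\|_{q'}\le A_0(4kn^2)^{1/q}2^{p/n}\|\Psi(f,g)\|_{q'}.$$
Finally, $(z,y)$ takes at most $n2^m$ values, so $\|\cdot\|_{q'}\le(n2^m)^{1/q}\|\cdot\|_1$ for functions of $(z,y)$. ∎

### B. Proof of Lemma 2

Write (1) as $\phi(x)=\sum_ja_jx^{2j}$. Put $w_j=a_j\theta^{2j}/\phi(\theta)$ and $p=\sum_j2jw_j\in[2,\infty)$. The weighted arithmetic–geometric mean inequality gives
$$\frac{\phi(x)}{\phi(\theta)}=\sum_jw_j(x/\theta)^{2j}\ge(x/\theta)^p,$$
which proves the first claim. For the second, $c_p$ is nonincreasing in $p$ and at least one, while $c_{p(\theta)}\le1/\phi(\theta)\to1$ as $\theta\to1$. ∎

### C. Proof of Lemma 3

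For nonzero $u\in\{0,1\}^m$, let $G_u=\mathbb E_{z''}\psi(z'')(-1)^{u\cdot X(\alpha'',z'')}$. Given $(\alpha'',F)$, Parseval's identity shows that the expression in the lemma has second moment over $Y$ equal to
$$\sum_{u\ne0}\hat F(u)^2G_u^2\le\max_{u\ne0}G_u^2.$$
It therefore suffices to bound $\mathbb E\max_{u\ne0}|G_u|$.

For a uniform row $a$, put $\xi(z)=(-1)^{u\cdot(a[z],\dots,a[z+m-1])}$. As $z$ runs over an arc of length at most $n-m+1$, these linear forms have distinct first positions, counted from the start of the arc. The signs $\xi(z)$ on that arc are therefore independent and uniform.

Two such arcs partition $\mathbb Z_n$. Apply Khintchine's inequality, with constant $\sqrt m$, on each of them. For every real function $v$, this gives
$$\big(\mathbb E_a|\mathbb E_zv(z)\xi(z)|^m\big)^{1/m}\le\sqrt{2m/n}\,\|v\|_2\le\sqrt{2m/n}\,\|v\|_m.$$
Applying this to the $k''$ independent rows in turn gives $(\mathbb E|G_u|^m)^{1/m}\le(2m/n)^{k''/2}$. Hence
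$$\mathbb E\max_{u\ne0}|G_u|\le\Big(\sum_{u\ne0}\mathbb E|G_u|^m\Big)^{1/m}\le b.\qquad∎$$

### D. Proof of Lemma 4

Given $R$, the string $\alpha'$ is uniform on a set $\mathcal A_R$. Call $R$ *rare* if $|\mathcal A_R|<2^{k'n-\beta-n}$. For each $\alpha''$ there are at most $2^\beta$ records, so $R$ is rare with probability at most $2^{-n}$.

Let $B_i=B_i(z',R,x_1,\dots,x_{i-1})$ be the conditional mean of $\bar X_i(\alpha',z')$ given $R$ and the preceding bits. Set it to zero on impossible prefixes. For nonrare $R$, apply Proposition 1 with $k'$ rows and $d=\beta+n$. Since $d_0/(n-m+1)\to\gamma$ and $k'=k-o(k)$, we obtain, for uniform $z'$,
$$\mathbb E[|B_i|^p\mid R]\le(c_p\gamma)^k2^{o(k)},\qquad\mathbb E[B_i^2\mid R]\le\delta^{2k}2^{o(k)}.\tag{8}$$
The second bound follows from the first with $p=p(\delta)$, for which $c_p\gamma=\delta^p$.

Given $R$, the density of $X(\alpha',z')$ with respect to the uniform law is $\ell(x)=\prod_i(1+B_i\bar x_i)$. Thus $P_z$ has density $\ell(y\oplus X(\alpha'',z''))$ with respect to $Q$. By the chain rule, the relative entropy of $P_z$ from $Q$ is $\sum_i\mathbb E\phi(|B_i|)\le\sum_i\mathbb EB_i^2$. This proves (3).

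*Construction.* Put $\tilde B_i=B_i$ if $R$ is nonrare and $|B_j|\le\eta$ for all $j\le i$. Otherwise put $\tilde B_i=0$. Then $\tilde\ell(x)=\prod_i(1+\tilde B_i\bar x_i)$ is a density with $|\tilde\ell-1|\le2m\eta$. Define
$$\tilde r(z,R,y)=\tilde\ell\big(y\oplus X(\alpha'',z'')\big)-1,\qquad r^\circ(z,y)=\mathbb E_R\,\tilde r(z,R,y),\qquad r=\tilde r-r^\circ.$$

*Parts 1 and 2.* Part 1 is immediate. For each fixed $z'$, apply Lemma 3 with $F=\tilde\ell-1$. Averaging over $z'$ gives $\mathbb E_Q|\langle\psi,\tilde r\rangle|\le b$. Jensen's inequality gives the same bound for $r^\circ$, which proves part 2.

*Part 3.* Let $\ell_i$ and $\tilde\ell_i$ denote the partial products. Whenever $\tilde B_i\ne0$, we have $\tilde\ell_{i-1}=\ell_{i-1}\le2$. For uniform $x$, the increments of $\tilde\ell_i$ are orthogonal. Hence, for nonrare $R$,
$$V(R):=\mathbb E_{z',x}(\tilde\ell-1)^2=\sum_i\mathbb E_{z',x}\tilde\ell_{i-1}^2\tilde B_i^2\le2\sum_i\mathbb E[B_i^2\mid R]\le\kappa_0^2,$$
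for some $\kappa_0=\delta^k2^{o(k)}$, by (8). For rare $R$, we have $V(R)=0$.

For each $z'$, apply Lemma 3 with $\psi=1$ and $F=(\tilde\ell-1)^2-\mathbb E_x(\tilde\ell-1)^2$. This gives $\mathbb E_Q\big|\|\tilde r\|_2^2-V(R)\big|\le b$, and therefore
$$\mathbb E_Q(\|\tilde r\|_2^2-\kappa_0^2)_+\le b.$$
By convexity, the same holds for $r^\circ$. By Markov's inequality, both norms are at most $2\kappa_0$ except with probability at most $b/\kappa_0^2$, which is tiny. Take $\kappa=4\kappa_0$.

*Part 4.* Let $\tilde P_z=(1+\tilde r)Q$ and $B_*=\max_i|B_i|$. Let $\mathcal E$ be the event that $R$ is rare or $B_*>\eta$. The densities of $P_z$ and $\tilde P_z$ agree outside $\mathcal E$. By (8),
$$\mathbb E_z\Delta(P_z,\tilde P_z)\le\mathbb E_zP_z(\mathcal E)\le2^{-n}+m\eta^{-p}(c_p\gamma)^k2^{o(k)}.$$
In the chain rule for the relative entropy of $P_z$ from $\tilde P_z$, bit $i$ contributes $\phi(|B_i|)$ if $\tilde B_i\ne B_i$, and zero otherwise. Consequently,
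$$\mathbb E_zd_{\rm H}^2(P_z,\tilde P_z)\le m\,\mathbb E_z\mathbb E_{P_z}[B_*^2\mathbf 1_{\mathcal E}]\le m2^{-n}+m^2\eta^{2-p}(c_p\gamma)^k2^{o(k)}.$$
The powers of $m$ and the tiny terms are absorbed in $2^{o(k)}$.

It remains to pass from $\tilde P_z$ to $\hat P_z$. The $Y$-marginal of $P_z$ is uniform, while that of $\tilde P_z$ has density $1+r^\circ$. By data processing,
$$\Delta(\tilde P_z,\hat P_z)=\tfrac12\mathbb E_y|r^\circ|\le\Delta(P_z,\tilde P_z).$$
The densities $1+r$, $1+\tilde r$, and $1+r^\circ$ take values in $[1/2,3/2]$. For $u,v$ in this interval, $(u-v)^2/6\le(\sqrt u-\sqrt v)^2\le(u-v)^2/2$. Using data processing again,
$$d_{\rm H}^2(\tilde P_z,\hat P_z)\le\tfrac14\mathbb E_y(r^\circ)^2\le3\,d_{\rm H}^2(P_z,\tilde P_z).$$
The triangle inequality completes the proof. ∎

### E. Proof of Lemma 5

Given all primed and unprimed variables before round $t$, each of $(R_t,Y_t)$ and $(R'_t,Y_t)$ has the law $Q$ associated with $\Sigma_{t-1}$. The following argument therefore applies to both $(D_t)$ and $(D'_t)$.

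For $t_1,\dots,t_{\nu-1}<t$, the function $L_{t-1}D_{t_1}\cdots D_{t_{\nu-1}}$ is determined before round $t$ and bounded by two. By Lemma 4(2), Markov's inequality, and a union bound, all such tuples satisfy
$$|\langle D_{t_1}\cdots D_{t_{\nu-1}},D_t\rangle|\le\sqrt b,\tag{9}$$
except with probability at most $4T^\nu\sqrt b$, which is tiny.

Assume (9). Let $\sum_tv_t^2\le1$, $F_t=\sum_{\tau\le t}v_\tau D_\tau$, and $G=\max_t\|F_t\|_\nu$. If $G\ge2\rho$, expand $(F_{t-1}+v_tD_t)^\nu$. Use (9) for the term linear in $D_t$, and $|D_t|\le2\rho$ for the higher terms. This yields
$$\|F_t\|_\nu^\nu-\|F_{t-1}\|_\nu^\nu\le\nu T^{\nu-1}\sqrt b+2^{\nu+2}v_t^2\rho^2G^{\nu-2}.$$
For large $k$, we have $\nu T^\nu\sqrt b\le\rho^\nu$. Summing over $t$ gives $G^\nu\le(2^{\nu+2}+1)\rho^2G^{\nu-2}$. In all cases, therefore, $G\le2^{\nu+1}\rho$.

For $\nu=2$, Lemma 4(3) also gives $\|D_t\|_2\le2\kappa$ for all $t$, except with tiny probability. Then (9) yields $\|F_T\|_2^2\le4\kappa^2+T^2\sqrt b\le9\kappa^2$ for large $k$.

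Thus $\|\sum_tv_tD_t\|_\nu\le K$ for all unit vectors $v$ simultaneously. Pair this function with $s$, apply Hölder's inequality, and maximize over $v$. ∎

### F. Proof of Lemma 6

For each value $\sigma$ of $\Sigma_t$, choose $s_\sigma$ with $\|s_\sigma\|_{\nu/(\nu-1)}\le1$ such that $\langle s_\sigma,N_t\rangle=\|N_t\|_\nu$ when $\Sigma_t=\sigma$. Put
$$U=\sum_{\tau\le t}\langle s_{\Sigma_t},D_\tau-D'_\tau\rangle.$$
By Lemma 4(1), each $D'_\tau$ has mean zero given the whole unprimed experiment. Hence $\|N_t\|_\nu=\mathbb E[U\mid\Sigma_t]$, and Jensen's inequality gives $\mathbb E\|N_t\|_\nu^\nu\le\mathbb EU_+^\nu$.

Condition on all the ideal pads $Y_1,\dots,Y_T$, which are independent of the random strings. Given also the variables before round $\tau$, the pair $R_\tau,R'_\tau$ is independent and identically distributed. For fixed $s$, the variables $\xi_\tau=\langle s,D_\tau-D'_\tau\rangle/K$ are therefore conditionally symmetric. As in [21], the inequality $\cosh x\le e^{x^2/2}$ gives, for every $w>0$,
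$$\mathbb E\Big[\exp\Big(w\sum_{\tau\le t}\xi_\tau-\frac{w^2}2\sum_{\tau\le t}\xi_\tau^2\Big)\,\Big|\,Y_1,\dots,Y_T\Big]\le1.$$

Let $\mathcal G$ be the event in Lemma 5. On $\mathcal G$, we have $\sum_\tau\xi_\tau^2\le4$ for each $s=s_\sigma$. Given the pads, $\Sigma_t$ has at most $2^S$ possible values. Markov's inequality with $w=x/4$ and a union bound over these values give
$$\Pr(\mathcal G\text{ and }U\ge Kx)\le\min\{1,\;2^Se^{-x^2/8}\}.$$
Integrating this tail bound yields $\mathbb E[\mathbf 1_{\mathcal G}U_+^\nu]\le(C_\nu K\sqrt S)^\nu$. Since $|U|\le2T$, the complement of $\mathcal G$ contributes a tiny term. ∎

### G. Proof of Lemma 7

Call the first experiment $P$ and the second $\hat P$. For the first bound, couple them optimally in each round until they first disagree. The probability of a first disagreement in round $t$ is at most $\mathbb E_{\hat P}\Delta_t$.

For the second bound, let $\Gamma=\mathbb E_{\hat P}\sum_td_{{\rm H},t}^2$. We may assume $0<\Gamma<1$. Put $u=\Gamma^{2/3}$, and let $\tau$ be the first $t$ with $\sum_{j\le t}d_{{\rm H},j}^2>u$. Whether $\tau=t$ is known before round $t$. Let $P^\circ$ follow the rules of $P$ before round $\tau$, and those of $\hat P$ from then on.

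Along every history, the squared Hellinger distances between the rules of $P^\circ$ and $\hat P$ sum to at most $u$. Backward induction, using $(1-x)(1-y)\ge1-x-y$, gives $d_{\rm H}^2(P^\circ,\hat P)\le u$. Hence $\Delta(P^\circ,\hat P)\le\sqrt{2u}$, and
$$\Delta(P,P^\circ)\le P^\circ(\tau\le T)\le\hat P(\tau\le T)+\sqrt{2u}\le\Gamma/u+\sqrt{2u}.$$
It follows that $\Delta(P,\hat P)\le(1+2\sqrt2)\Gamma^{1/3}\le4\Gamma^{1/3}$. ∎

### H. Proof of Lemma 8

Let $n_0=k\lfloor\lambda n\rfloor$. The coins consist of a binomial variable $w$ with parameters $n_0$ and $(1-\theta_1)/2$, and a list of $2^\beta$ independent uniform words of length $n_0$. The adversary records the index of the first word at Hamming distance exactly $w$ from the prescribed bits.

Given $\alpha$, $w$, and the existence of such a word, the error pattern is uniform among the patterns of weight $w$. A uniform pattern of binomial weight has exactly the required law, so it remains to bound the probability that no word is found.

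Choose $\gamma'$ with $\lambda\phi(\theta_1)<\gamma'<\gamma$. Except with probability $2^{-\Omega(kn)}$ over $w$, each word is suitable with probability
$$\binom{n_0}w2^{-n_0}\ge\frac{2^{-n_0\phi(|1-2w/n_0|)}}{n_0+1}\ge2^{-\gamma'kn}.$$
The search then fails with probability at most $\exp(-2^{\beta-\gamma'kn})$, which is tiny. ∎
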